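# Sharp error estimates for approximate multiplication of matrices with arbitrary decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three methods for approximate multiplication of matrices with decay: truncation of the inputs, the sparse approximate matrix multiplication algorithm (SpAMM), and their hybrid. For exponential decay, Artemov [arXiv:1906.08148] gave the Frobenius error estimates $O(n^{1/2})$ and $O(\tau^{1-\eta})$ for every $\eta>0$, where $n$ is the matrix size and $\tau$ the threshold. We determine the worst-case error up to absolute constants for every decay law, size and threshold, in the maximum norm and in all Schatten norms with $p\ge2$. The upper bounds hold for any leaf size, and the matching lower bounds for recursion down to single elements.

For exponential decay in dimension $\beta$, small $\tau$ and large $n$, the worst-case Frobenius error is of order $\sqrt n\,\tau\ln^{\beta/2}(1/\tau)$ for truncation and $\sqrt n\,\tau\ln^{3\beta/2}(1/\tau)$ for the other two methods. For algebraic decay of order $\alpha$, a small Frobenius error $\varepsilon\sqrt n$ can be guaranteed by summing $O(n)$ of the scalar products if and only if $\alpha>3\beta/4$. In that range SpAMM is optimal among such methods up to a logarithm. For $\alpha>3\beta/4$, $\alpha\ne\beta$, a randomized variant is polynomially cheaper in $1/\varepsilon$ and optimal up to logarithms.

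## 1. Introduction

Linear scaling electronic structure calculations spend much of their time multiplying matrices whose elements decay with a distance between the indices. The decay is typically exponential for insulators and algebraic for metals at zero temperature [5]. Such matrices are only nearly sparse, so something has to be neglected. One may drop small elements of the factors (Truncmul), skip sub-matrix products with small norms (SpAMM [8, 6]), or do both (Hybrid [2]). In each case a threshold $\tau$ is chosen, and one needs to know what error it causes.

**Related work.** Our starting point is the analysis by Artemov [2, Theorems 5–7], in the geometric framework of [14]. For exponential decay it states the same estimates for all three methods. The elements of the error are $O(\tau)$, and its Frobenius norm is $O(n^{1/2})$ as $n\to\infty$ and $O(\tau^{1-\eta})$ as $\tau\to0$. The two limits are taken separately, and no lower bounds are given.

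Challacombe, Haut and Bock [9] prove a bound without decay assumptions, which grows as $n^2$. Artemov and Rubensson [3] compute a Frobenius error bound for given inputs, and name other norms as future work. Challacombe and Bock [8] observe that SpAMM gains substantially over truncation for slow decay. They leave open which algebraic decay suffices for nearly linear complexity. Truncation of a single matrix with decay is analyzed in [5].

We replace the estimates of [2] by one two-sided theorem for all decay laws. For exponential decay it gives the exact powers of $\ln(1/\tau)$, and a spectral norm bound independent of $n$. It also shows that the element-wise estimate $O(\tau)$, if required uniformly in $n$, holds for Truncmul but fails for SpAMM and Hybrid. For algebraic decay it answers the question in [8] for the count of scalar products at a fixed Frobenius error per row.

Several of our tools are known. Splitting matrices into dyadic layers and bounding each layer by row and column sums is standard in adaptive wavelet methods [10]. Our randomized variant applies to products the rounding rule that Arora, Hazan and Kale [1] apply to elements. Sampling of products goes back to Cohen and Lewis [11]; see also [7].

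**Outline and structure.** Section 2 describes the methods. Section 3 states the error estimates, with Theorem 4 as the main result. Section 4 compares costs at equal accuracy, and Section 5 concludes. The proofs are in Appendix A.

## 2. The algorithms

Matrices are real or complex, have indices $0,\dots,n-1$, and are stored as quad-trees, padded with zeros if necessary. Arithmetic is exact.

**Algorithm 1.** $\mathrm{SpAMM}(A,B,\tau)$ [8].

1. If $\|A\|_F\|B\|_F<\tau$, return $0$.
2. If $A$ and $B$ are leaves, return $AB$.
3. Otherwise return the matrix with quadrants $\mathrm{SpAMM}(A^{i0},B^{0j},\tau)+\mathrm{SpAMM}(A^{i1},B^{1j},\tau)$, $i,j\in\{0,1\}$, where superscripts denote quadrants.

For $\sigma,\tau\ge0$, the method $M_{\sigma,\tau}$ sets all elements of modulus less than $\sigma$ to zero and then calls Algorithm 1. Thus Truncmul is $M_{\tau,0}$, SpAMM is $M_{0,\tau}$, and Hybrid is $M_{\tau,\tau}$. We write $E=AB-M_{\sigma,\tau}(A,B)$.

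Call a pair $x,y\ge0$ *negligible* if $x<\sigma$, or $y<\sigma$, or $xy<\tau$. The Frobenius norm of a block is at least the modulus of each of its elements. Hence, as in [9, Proposition 2.1],
$$E_{ij}=\sum_k\chi_{ikj}A_{ik}B_{kj},\qquad\chi_{ikj}\in\{0,1\},\tag{1}$$
where $\chi_{ikj}=1$ only if $(|A_{ik}|,|B_{kj}|)$ is negligible. If the leaves are single elements, then $\chi_{ikj}=1$ exactly for the negligible pairs. This is the case considered in the proofs of [2].

## 3. Error estimate

We begin with the geometric notion of decay. Fix $\beta>0$, $\gamma\ge1$ and a non-increasing function $\varphi:[0,\infty)\to[0,\infty)$.

**Definition 1.** A pair $(A,B)$ of $n\times n$ matrices belongs to $\mathcal D_n(\varphi)$ if there is a pseudo-metric $d$ on the indices such that $|A_{ij}|,|B_{ij}|\le\varphi(d(i,j))$ for all $i,j$, and
$$|\{j:d(i,j)\le R\}|\le\gamma R^\beta\qquad\text{for all }i\text{ and all }R\ge1.$$

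For $\varphi(R)=ce^{-\alpha R}$ this is the setting of [2]. We require the growth condition only for $R\ge1$, since it cannot hold as $R\to0$. The next notion needs no distance.

**Definition 2.** A *profile* is a non-increasing sequence $f(1)\ge f(2)\ge\dots\ge0$. A matrix *has profile $f$* if, in every row and column, the $k$-th largest modulus is at most $f(k)$ for all $k$. We denote by $\mathcal P_n(f,g)$ the set of pairs of $n\times n$ matrices with profiles $f$ and $g$.

Let $h(i,j)$ be the least integer $a\ge0$ with $\lfloor i/2^a\rfloor=\lfloor j/2^a\rfloor$. We call $A$ *dyadically bounded by $f$* if $|A_{ij}|\le f(2^{h(i,j)})$ for all $i,j$. Put $\rho(k)=0$ for $k\le\gamma$ and $\rho(k)=(k/\gamma)^{1/\beta}$ for $k>\gamma$.

**Lemma 3.** *A matrix dyadically bounded by $f$ has profile $f$. If $f=\varphi\circ\rho$, then $\mathcal D_n(\varphi)\subset\mathcal P_n(f,f)$, and every pair of matrices dyadically bounded by $f$ belongs to $\mathcal D_n(\varphi)$.*

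The error is governed by the following quantities, where $m=\lfloor\log_2n\rfloor$:
$$w(x,y)=\max\{\min(xy,\tau),\ \min(x,\sigma)\,y,\ x\min(y,\sigma)\},$$
$$\lambda(x)=\sum_{1\le k,l\le x}w(f(k),g(l)),\qquad\mu=\sum_{k=1}^nw(f(k),g(k)),$$
$$\Lambda_p=\Big(\sum_{t=0}^m2^{-t}\lambda(2^t)^p\Big)^{1/p},\qquad\Lambda_\infty=\lambda(2^m).$$
The Schatten norm $\|E\|_{S_p}$ is the $\ell^p$ norm of the singular values. It is the Frobenius norm for $p=2$ and the spectral norm $\|E\|_2$ for $p=\infty$. We put $\|E\|_{\max}=\max_{i,j}|E_{ij}|$.

**Theorem 4.** *Let $f,g$ be any profiles, $n\ge1$, $\sigma,\tau\ge0$ and $2\le p\le\infty$. If the leaves are single elements, then*
$$\frac1{208}\,n^{1/p}\Lambda_p\le\sup_{\mathcal P_n(f,g)}\|E\|_{S_p}\le24\,n^{1/p}\Lambda_p,\qquad\frac\mu4\le\sup_{\mathcal P_n(f,g)}\|E\|_{\max}\le2\mu.$$
*The upper bounds hold for every leaf size. If $f=g=\varphi\circ\rho$, the same statements hold with $\mathcal D_n(\varphi)$ in place of $\mathcal P_n(f,g)$.*

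In particular, the worst-case error depends on the distance function only through the profile it allows. For leaves of size $b\times b$, the lower bounds hold with $\lfloor n/b\rfloor$ in place of $n$. To see this, move index $i$ of an extremal pair to position $bi$, and fill the remaining rows and columns with zeros. Each leaf then contains at most one non-zero element.

We now evaluate the bounds for the two usual decay laws. From here on the leaves are single elements, although all upper error bounds for $M_{\sigma,\tau}$ remain valid for larger leaves. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds. Their constants, and the meaning of "small", depend only on $c,\alpha,\beta,\gamma$ unless stated otherwise.

**Theorem 5.** *Let $\varphi(R)=ce^{-\alpha R}$ with $c,\alpha>0$, let $\tau>0$ be small, and put $K=\min\{n,\ln^\beta(1/\tau)\}$. For all $n\ge1$ and $2\le p\le\infty$, the worst-case errors over $\mathcal D_n(\varphi)$ have the following exact orders.*

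| | maximum | Frobenius | $S_p$ | spectral |
|---|---|---|---|---|
| Truncmul | $\tau$ | $\sqrt n\,\tau K^{1/2}$ | $n^{1/p}\tau K^{1-1/p}$ | $\tau K$ |
| SpAMM, Hybrid | $\tau K$ | $\sqrt n\,\tau K^{3/2}$ | $n^{1/p}\tau K^{2-1/p}$ | $\tau K^2$ |

So at equal thresholds the methods differ by a factor $K$ in each of these norms.

For fixed $n$, the element-wise estimate $O(\tau)$ follows at once from (1). Its failure uniformly in $n$ can be seen on $A_{ij}=B_{ij}=e^{-|i-j|}$. Let $j-i=D=\lfloor\ln(1/\tau)\rfloor+1<n$. The $D+1$ products with $i\le k\le j$ all equal $e^{-D}\in[\tau/e,\tau)$, so SpAMM and Hybrid have $E_{ij}\ge e^{-1}\tau\ln(1/\tau)$. The argument in [2] treats the number of elements above $\tau$ in a row as a constant, but this number grows as $\tau\to0$.

**Theorem 6.** *Let $\varphi(R)=c(1+R)^{-\alpha}$ and $r=\alpha/\beta>3/4$. Let $\tau>0$ be small, $X=\tau^{-1/r}$ and $n\ge X$. The worst-case Frobenius errors over $\mathcal D_n(\varphi)$ have the exact orders*
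$$\sqrt n\,\tau X^{1/2}\sum_{1\le k\le X}k^{-r}\quad\text{for Truncmul},\qquad\sqrt n\,\tau X^{3/4}\quad\text{for SpAMM and Hybrid}.$$
*If $r>1$, the exact orders in the other norms are as follows, with constants that may also depend on $p$.*

| | maximum | $S_p$, $2\le p<\infty$ | spectral |
|---|---|---|---|
| Truncmul | $\tau$ | $n^{1/p}\tau X^{1-1/p}$ | $\tau X$ |
| SpAMM, Hybrid | $\tau X^{1/2}$ | $n^{1/p}\tau X^{1-1/(2p)}$ | $\tau X\ln X$ |

*The upper bounds hold for all $n$ and on all of $\mathcal P_n(f,f)$, where $f=\varphi\circ\rho$.*

The lower bounds in Theorems 5 and 6 also occur for Euclidean distance. Take an integer $\beta$ and a $\beta$-dimensional cubic grid whose side is a power of two, numbered in Morton order. Then $d(i,j)\le2\sqrt\beta\,2^{h(i,j)/\beta}$. Matrices dyadically bounded by $k\mapsto\varphi(2\sqrt\beta\,k^{1/\beta})$ therefore have decay $\varphi$ on the grid, and the proofs give the same orders for this profile.

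## 4. Cost at equal accuracy

In this section $\varphi(R)=c(1+R)^{-\alpha}$, $r=\alpha/\beta$, $f=\varphi\circ\rho$, and $\varepsilon>0$ is small.

The *cost* of a method is the least $W$ for which one choice of its parameters guarantees, for all $n$ and all inputs in the class, that $\|E\|_F\le\varepsilon\sqrt n$ and that at most $nW$ scalar products are formed. An *omission method* is any method that forms and sums a subset of the products $A_{ik}B_{kj}$. It may choose the subset with full knowledge of $A$ and $B$.

**Theorem 7.** *Consider the classes $\mathcal D_n(\varphi)$.*

1. *For $r>3/4$, SpAMM and Hybrid have cost $\asymp\varepsilon^{-4/(4r-3)}\ln(1/\varepsilon)$, and every omission method has cost $\gtrsim\varepsilon^{-4/(4r-3)}$.*
2. *Truncmul has cost $\asymp\varepsilon^{-4/(2r-1)}$ for $r>1$, and $\asymp\varepsilon^{-4/(4r-3)}$ for $3/4<r<1$.*
3. *For $0<r\le3/4$ and every $n$ that is a power of two, there is an input on which every omission method with $\|E\|_F\le\varepsilon\sqrt n$ forms at least $n^3/2$ products.*

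Thus SpAMM is polynomially cheaper than Truncmul for $r>1$. No other rule for skipping products can improve on it by more than a logarithm.

A further gain is possible if small products are sampled instead of omitted.

**Algorithm 2.** Randomized hybrid with thresholds $\sigma,\tau>0$.

1. Set the elements of $A$ and $B$ of modulus less than $\sigma$ to zero, obtaining $\tilde A$ and $\tilde B$.
2. Select each non-zero product $z=\tilde A_{ik}\tilde B_{kj}$ independently, with probability $q=\min(1,|z|/\tau)$.
3. For each selected product, add $z/q$ to element $(i,j)$ of the result.

For randomized methods we require $\mathbb E\|E\|_F^2\le\varepsilon^2n$, where $E$ is $AB$ minus the output, and we count work in expectation. Put
$$W_*=\begin{cases}\varepsilon^{-2/(4r-3)},&3/4<r<1,\\[2pt]\varepsilon^{-2/(2r-1)}\ln^{2r/(2r-1)}(1/\varepsilon),&r>1.\end{cases}$$

**Theorem 8.** *Let $r>3/4$ and $r\ne1$.*

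1. *With suitable thresholds, Algorithm 2 has accuracy $\varepsilon$ on $\mathcal P_n(f,f)\supset\mathcal D_n(\varphi)$. Given $\tilde A$ and $\tilde B$ as sparse lists, it takes expected time $O(nW_*)$, including the selection. Arithmetic, logarithms, rounding and uniform random numbers have unit cost.*
2. *For arbitrarily large $n$, any algorithm with accuracy $\varepsilon$ on $\mathcal P_n(f,f)$ returns, on some input, a matrix with $\gtrsim nW_*$ non-zero elements in expectation. The same holds on $\mathcal D_n(\varphi)$, without the logarithmic factor when $r>1$.*

For example, take decay $|i-j|^{-3}$ in one dimension, as in [8]. Up to logarithms, the costs of Truncmul, SpAMM and Algorithm 2 are $\varepsilon^{-4/5}$, $\varepsilon^{-4/9}$ and $\varepsilon^{-2/5}$.

## 5. Discussion and concluding remarks

Theorem 4 reduces the worst-case error analysis of all three methods to the evaluation of scalar sums. For exponential decay their errors differ by logarithmic factors. For algebraic decay they differ by powers of $\tau$, and the exponent $3\beta/4$ separates linear from cubic product counts for omission methods.

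These are worst-case statements, and particular matrices or large leaves can give smaller errors. Theorem 7 counts scalar products only. It does not include quad-tree traversal or communication, which depend on the ordering of the indices. We have not treated Schatten norms with $p<2$, or the optimal randomized cost at $r=1$.

## Appendix A. Proofs of Lemmas and Theorems

Let $s_1\ge s_2\ge\dots$ denote singular values, and put $\bar s_j=(s_1+\dots+s_j)/j$. We use four standard facts; see [4] for the first three and [12] for the last.

- **Schur test.** If all absolute row and column sums of $Z$ are at most $\theta$, then $\|Z\|_2\le\theta$.
- **Weyl.** $s_j(Y+Z)\le s_j(Y)+\|Z\|_2$.
- **Ky Fan.** $\sum_{i=1}^j|x_i^*Ex_i|\le j\,\bar s_j(E)$ for orthonormal $x_1,\dots,x_j$.
- **Hardy.** $\sum_j\bar s_j^{\,p}\le(p/(p-1))^p\sum_js_j^p$ for $1<p<\infty$.

### Proof of Lemma 3

Let $A$ be dyadically bounded by $f$. All its elements have modulus at most $f(1)$. Let $2^{a-1}<k\le2^a$ with $a\ge1$. For each $i$, at most $2^{a-1}<k$ indices $j$ have $h(i,j)<a$. All other elements of row $i$ and column $i$ have modulus at most $f(2^a)\le f(k)$. Hence $A$ has profile $f$.

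Next let $(A,B)\in\mathcal D_n(\varphi)$. If $k>\gamma$, every ball of radius $R\in[1,\rho(k))$ has at most $\gamma R^\beta<k$ points. So fewer than $k$ indices $j$ satisfy $d(i,j)<\rho(k)$. This is also true for $k\le\gamma$, where $\rho(k)=0$. Hence both matrices have profile $\varphi\circ\rho$.

Finally, put $d(i,j)=\rho(2^{h(i,j)})$. We have $h(i,j)\le\max\{h(i,k),h(k,j)\}$, and $\rho$ is non-decreasing with $\rho(1)=0$. Thus $d$ is a pseudo-metric. A ball of radius $R\ge1$ has at most $2^a$ points, where $a$ is the largest integer with $\rho(2^a)\le R$, and $2^a\le\gamma R^\beta$. Since $f(2^{h(i,j)})=\varphi(d(i,j))$, the last claim follows. ∎

### Proof of Theorem 4

The function $w$ is non-decreasing in both arguments, and $xy\le w(x,y)$ for negligible pairs. For $0\le a,b,t\le m$ put
$$f_a=f(2^a),\quad g_b=g(2^b),\quad w_{ab}=w(f_a,g_b),\quad\lambda_t=\sum_{a,b\le t}2^{a+b}w_{ab},$$
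and let $\lambda_{-1}=0$. Grouping the integers into the intervals $[2^a,2^{a+1})$, and then into the intervals $(2^{a-1},2^a]$, gives
$$\lambda(2^t)\le\lambda_t\le4\lambda(2^t).\tag{2}$$
For a sequence $z=(z_0,\dots,z_m)\ge0$, write $[z]_p=(\sum_t2^{-t}z_t^p)^{1/p}$ and $[z]_\infty=\max_tz_t$. With $[\lambda]_p$ referring to the sequence $(\lambda_t)$, (2) gives $\Lambda_p\le[\lambda]_p\le4\Lambda_p$.

**Step 1: decomposition of the error.** The *level* of an element $A_{ik}$ is the largest $a\le m$ with $|A_{ik}|\le f_a$. Let $P_a$ be the $0/1$ matrix marking the elements of level $a$. Its row and column sums are at most $2^{a+1}$. For $a<m$ this holds because the marked elements exceed $f(2^{a+1})$ in modulus. For $a=m$ it holds because $n<2^{m+1}$. Define $Q_b$ from $B$ and $g$ in the same way.

The matrix $P_aQ_b$ has row and column sums at most $4\cdot2^{a+b}$, and elements at most $2^{\min(a,b)+1}$. Let $F_t$ collect the terms of (1) whose levels satisfy $\max(a,b)=t$. Then $E=\sum_tF_t$ and, element-wise,
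$$|F_t|\le\sum_{\max(a,b)=t}w_{ab}P_aQ_b.$$
Put $e_t=\lambda_t-\lambda_{t-1}$. It follows that $|F_t|$ has row and column sums at most $4e_t$, and elements at most $2^{1-t}e_t$. Therefore, for $t\le t'$,
$$\sum_{i,j}|F_t|_{ij}|F_{t'}|_{ij}\le4ne_t\cdot2^{1-t'}e_{t'}=8n\,2^{-t'}e_te_{t'}.$$

For $-1\le t\le m$ write $E=Z_t+Y_t$, where $Z_t=\sum_{\ell\le t}F_\ell$. Apply the Schur test to $Z_t$. Expand $\|Y_t\|_F^2$, and group the pairs of summands by their larger index $\ell$. The products $e_{\ell'}e_{\ell''}$ in one group sum to at most $\lambda_\ell^2$. This yields
$$\|Z_t\|_2\le4\lambda_t,\qquad\|Y_t\|_F^2\le8n\sum_{\ell>t}2^{-\ell}\lambda_\ell^2.\tag{3}$$

**Step 2: upper bounds.** We show that $\|E\|_{S_p}\le6n^{1/p}[\lambda]_p$, which gives the constant $24$. The cases $p=\infty$ and $p=2$ follow from (3) with $t=m$ and $t=-1$.

Let $2<p<\infty$. For $\theta>0$, choose the largest $t\ge-1$ with $4\lambda_t\le\theta$. Weyl's inequality and (3) give
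$$\sum_j(s_j(E)-\theta)_+^2\le\|Y_t\|_F^2\le8n\sum_{\ell:\,4\lambda_\ell>\theta}2^{-\ell}\lambda_\ell^2.$$
Multiply by $\theta^{p-3}$, integrate, and use the identity
$$s^p=\frac{p(p-1)(p-2)}2\int_0^\infty\theta^{p-3}(s-\theta)_+^2\,d\theta.$$
We obtain
$$\|E\|_{S_p}^p\le4p(p-1)\,n\sum_\ell2^{-\ell}\lambda_\ell^2(4\lambda_\ell)^{p-2}=\frac{p(p-1)}4\,4^pn\,[\lambda]_p^p.$$
The claim follows because $(p^2/4)^{1/p}\le e^{1/e}<3/2$.

For the maximum norm, fix $i,j$. Let $\pi(k)$ be the rank of $|A_{ik}|$ in row $i$, and $\pi'(k)$ the rank of $|B_{kj}|$ in column $j$, both in decreasing order with ties broken arbitrarily. The $k$-th term of (1) has modulus at most $w(f(\ell),g(\ell))$, where $\ell=\min\{\pi(k),\pi'(k)\}$. Each $\ell$ occurs at most twice, so $|E_{ij}|\le2\mu$.

Steps 1 and 2 use only the "only if" statement after (1). They therefore apply to every leaf size.

**Step 3: test matrices.** Let the leaves be single elements and let $N=2^m$. Given $0\le u_a\le f_a$ and $0\le v_b\le g_b$, put
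$$A_{ij}=u_{h(i,j)},\qquad B_{ij}=v_{h(i,j)}\qquad(i,j<N),$$
and set all other elements to zero. These matrices are dyadically bounded by $f$ and $g$. By Lemma 3 they lie in $\mathcal P_n(f,g)$, and also in $\mathcal D_n(\varphi)$ if $f=g=\varphi\circ\rho$. All terms in (1) are non-negative. Define
$$\kappa_t=\frac14\sum_{\substack{a,b\le t\\(u_a,v_b)\text{ negligible}}}2^{a+b}u_av_b.$$

Divide $\{0,\dots,N-1\}$ into $N2^{-t}$ consecutive intervals $J$ of length $2^t$. Let $x_J$ be their normalized indicator vectors. For $k\in J$ and $a\le t$, at least $2^{a-1}$ indices $i\in J$ satisfy $h(i,k)=a$. Keeping only the terms with $k\in J$ in (1), we get $x_J^*Ex_J\ge\kappa_t$.

By Ky Fan's inequality and monotonicity of $\bar s_j$, we have $\bar s_j(E)\ge\kappa_t$ for all $j\le N2^{-t}$. The intervals $(N2^{-t-1},N2^{-t}]$, $0\le t\le m$, are disjoint, and each contains at least $N2^{-t-1}$ integers. For $2\le p<\infty$, Hardy's inequality now gives
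$$\|E\|_{S_p}\ge\tfrac12(N/2)^{1/p}[\kappa]_p\ge\tfrac14n^{1/p}[\kappa]_p.\tag{4}$$
For $p=\infty$, (4) follows from $s_1\ge\kappa_t$.

**Step 4: five choices.** No single choice of $u,v$ needs to make every term extremal. We have
$$w_{ab}\le\min(f_a,\sigma)g_b+f_a\min(g_b,\sigma)+f_ag_b\,\mathbf 1_{f_ag_b<\tau}+\tau\,\mathbf 1_{f_ag_b\ge\tau,\ b\le a}+\tau\,\mathbf 1_{f_ag_b\ge\tau,\ a\le b}.$$
Let $T_t^{(1)},\dots,T_t^{(5)}$ be the sums of these five terms over $a,b\le t$, with weights $2^{a+b}$. For each term we give a test pair that works for all $t$. If the relevant threshold is zero, the term vanishes and there is nothing to prove.

1. Take $u_a=\frac12\min(f_a,\sigma)$ and $v_b=g_b$. All pairs are negligible, so $T_t^{(1)}\le8\kappa_t^{(1)}$.
2. Exchanging the roles of $A$ and $B$ gives $T_t^{(2)}\le8\kappa_t^{(2)}$.
3. Take $u_a=f_a$ and $v_b=g_b$. Then $T_t^{(3)}\le4\kappa_t^{(3)}$.
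4. Take $v_b=g_b$. Let $b(a)$ be the largest $b\le a$ with $f_ag_b\ge\tau$, and put $u_a=\tau/(2g_{b(a)})\le f_a$. If there is no such $b$, put $u_a=0$. The pair $(u_a,v_{b(a)})$ has product $\tau/2$, so it is negligible. Summing over those $a\le t$ for which $b(a)$ exists, we get
$$T_t^{(4)}\le\sum_a2^{a+b(a)+1}\tau=4\sum_a2^{a+b(a)}u_av_{b(a)}\le16\kappa_t^{(4)}.$$
5. Exchanging the roles of $A$ and $B$ gives $T_t^{(5)}\le16\kappa_t^{(5)}$.

The five constants sum to $52$. By the triangle inequality, one of the choices satisfies $[\kappa]_p\ge[\lambda]_p/52\ge\Lambda_p/52$. With (4), this gives the constant $1/208$.

For the maximum norm, choose for each $a$ a negligible pair $u_a\le f_a$, $v_a\le g_a$ with $u_av_a=w_{aa}/2$. Depending on which term attains the maximum in $w_{aa}$, this is done by reducing one factor until the product is $\frac12\min(f_ag_a,\tau)$, by taking $u_a=\frac12\min(f_a,\sigma)$ and $v_a=g_a$, or symmetrically. If $w_{aa}=0$, take $u_a=v_a=0$. Then
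$$E_{00}\ge\sum_{a\le m}2^{a-1}w_{aa}/2\ge\mu/4.$$

The statements for $\mathcal D_n(\varphi)$ follow, since this class contains the test pairs and is contained in $\mathcal P_n(f,f)$. ∎

### Proof of Theorem 5

We first make three observations for a general profile $f=g$.

For SpAMM, $w(x,y)=\min(xy,\tau)$. For Hybrid and $x,y\le f(1)$,
$$\min(xy,\tau)\le w(x,y)\le\max\{1,f(1)\}\min(xy,\tau).$$
Hence these two methods have the same error orders.

For Truncmul,
$$\lambda(x)\asymp U(x)V(x),\qquad U(x)=\sum_{k\le x}\min(f(k),\tau),\quad V(x)=\sum_{k\le x}f(k).\tag{5}$$
If $f$ is summable and $\tau\le f(1)$, then also $\tau f(1)\le\mu\le\tau V(\infty)$.

Finally, suppose that $\lambda(x)\asymp\tau\min(x,K_0)^\nu$ for $x\ge1$, where $\nu\in\{1,2\}$ and $K_0\ge1$. The numbers $2^{-t}\min(2^t,K_0)^{\nu p}$ at least double with $t$ while $2^t\le K_0$, and halve with $t$ beyond $K_0$. Therefore, uniformly in $p\ge2$,
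$$\Lambda_p\asymp\tau\min(n,K_0)^{\nu-1/p}.\tag{6}$$

For exponential decay, $f(k)\asymp\exp(-\alpha'k^{1/\beta})$ with a constant $\alpha'>0$. Put $K_0=\ln^\beta(1/\tau)$. There are constants $c_1,c_2>0$ such that, for small $\tau$,
$$f(k)\ge\sqrt\tau\quad\text{for }k\le c_1K_0,\qquad\sum_{k>c_2K_0}f(k)\lesssim\tau.$$
For the second bound, split the exponential into two equal factors. One is summable. The other is at most $\tau$ for $k>c_2K_0$ if $c_2$ is large.

For Truncmul we get $V(x)\asymp1$, $U(x)\asymp\tau\min(x,K_0)$ and $\mu\asymp\tau$.

For SpAMM, each pair $k,l\le c_1K_0$ contributes $\tau$ to $\lambda$, and no pair contributes more. The pairs with $\max(k,l)>c_2K_0$ contribute $O(\tau)$ in total. Thus $\lambda(x)\asymp\tau\min(x,K_0)^2$, and in the same way $\mu\asymp\tau K$.

Theorem 4 and (6) give the table. ∎

### Proof of Theorem 6

Here $f(k)\asymp k^{-r}$ and $\tau=X^{-r}$. We estimate $\Lambda_p$ and $\mu$ and apply Theorem 4. Both quantities are non-decreasing in $n$, so the upper bounds extend to $n<X$.

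**Truncmul.** If $r>1$, then $V(x)\asymp1$, $U(x)\asymp\tau\min(x,X)$ and $\mu\asymp\tau$. Now (5) and (6) give all the claims.

For $3/4<r\le1$, fix $\delta$ with $1-r<\delta<1/4$. For $x\le X$ we have $\lambda(x)\asymp\tau xV(x)$. For $x>X$,
$$\sum_{X<k\le x}k^{-r}\le X^{1-r-\delta}\sum_{k\le x}k^{\delta-1}\lesssim\tau X(x/X)^\delta.$$
Since $\tau X\lesssim V(X)$, it follows from (5) that $\lambda(x)\lesssim\tau XV(X)(x/X)^{2\delta}$. As $4\delta<1$, the terms of $\Lambda_2^2$ are bounded by geometric sequences decreasing on both sides of $2^t=X$. The term with $X/2<2^t\le X$ gives the matching lower bound. Hence $\Lambda_2\asymp\tau X^{1/2}V(X)$.

**SpAMM and Hybrid.** Let $p<\infty$ and $r>1-1/(2p)$, which covers all finite $p$ in the statement. Choose $\theta\in(0,1)$ with $1-1/(2p)<\theta r<1$. Using $\min(\tau,y)\le\tau^{1-\theta}y^\theta$, we obtain the two bounds
$$\lambda(x)\lesssim\tau x^2,\qquad\lambda(x)\lesssim\tau^{1-\theta}\Big(\sum_{k\le x}k^{-\theta r}\Big)^2\lesssim\tau X\big(x/\sqrt X\big)^{2-2\theta r}.$$
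Use the first for $x\le\sqrt X$ and the second for $x>\sqrt X$. Since $p(2-2\theta r)<1$, summing the geometric series gives $\Lambda_p\lesssim\tau X^{1-1/(2p)}$.

Conversely, $f(k)f(l)\gtrsim\tau$ for $k,l\le\sqrt X$. So the term with $\sqrt X/2<2^t\le\sqrt X$ gives the matching lower bound.

Now let $r>1$. The sum $\sum_l\min(\tau,(kl)^{-r})$ is $O(\tau X/k)$ for $k\le X$, and $O(k^{-r})$ for $k>X$. Hence
$$\sum_{k,l\ge1}\min(\tau,f(k)f(l))\lesssim\tau X\ln X.\tag{7}$$
There are $\gtrsim X\ln X$ pairs with $kl\le X/2\le2^m$, and each contributes $\gtrsim\tau$. Thus $\Lambda_\infty\asymp\tau X\ln X$. Finally, $\mu\asymp\sum_{k\le n}\min(\tau,k^{-2r})\asymp\tau X^{1/2}$. ∎

### Proof of Theorem 7

Put $X=\tau^{-1/r}$. For each middle index $k$, SpAMM and Hybrid form at most
$$|\{(\ell,\ell'):f(\ell)f(\ell')\ge\tau\}|\lesssim X\ln X$$
products, and Truncmul forms $O(X^2)$. For large $n$, these orders are attained by the test pair with $u_a=v_a=f_a$. Indeed, SpAMM and Hybrid keep all level pairs with $2^{a+b}\le c_1X$, and Truncmul keeps all those with $2^a,2^b\le c_1X$, for a small constant $c_1$.

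By Theorem 6, the worst-case value of $\|E\|_F/\sqrt n$ over all $n$ has order

- $X^{3/4-r}$ for SpAMM and Hybrid;
- $X^{1/2-r}$ for Truncmul if $r>1$;
- $X^{3/2-2r}$ for Truncmul if $3/4<r<1$.

Thresholds that are not small cannot reach a small $\varepsilon$, because $\Lambda_2$ is non-decreasing in the thresholds. Setting the three orders equal to $\varepsilon$ gives the stated costs.

For general omission methods, let $M$ be a power of two dividing $n$. Let $G$ be block diagonal with $M\times M$ blocks, all of whose elements equal $f(M)$. It is dyadically bounded by $f$, so $(G,G)\in\mathcal D_n(\varphi)$.

There are $nM^2$ non-zero products, each equal to $f(M)^2$. If at most half of them are formed, the elements of $E$ sum to at least $nM^2f(M)^2/2$. At most $nM$ of these elements are non-zero. By the Cauchy–Schwarz inequality,
$$\|E\|_F\ge\tfrac12\sqrt n\,M^{3/2}f(M)^2\gtrsim\sqrt n\,M^{3/2-2r}.$$
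For $r>3/4$, this exceeds $\varepsilon\sqrt n$ for some $M\asymp\varepsilon^{-2/(4r-3)}$. The cost is then at least $M^2/2$. For $r\le3/4$, take $M=n$. ∎

### Proof of Theorem 8

**Accuracy and number of products.** Put $\sigma=X^{-r}$, with $X$ to be chosen. The truncated matrices have $O(X)$ non-zero elements in each row and column. Let
$$S=\sum_{k,l:\ f(k),f(l)\ge\sigma}\min(\tau,f(k)f(l)).$$
Summing over the middle index shows that $\sum_z\min(\tau,|z|)\le nS$, where $z$ runs over the non-zero products in Algorithm 2. The expected number of selected products is therefore at most $nS/\tau$.

The output has mean $\tilde A\tilde B$. A product $z$ contributes variance $|z|^2(1/q-1)\le\tau\min(\tau,|z|)$. By independence,
$$\mathbb E\|E\|_F^2\le\|AB-\tilde A\tilde B\|_F^2+n\tau S.$$
The first term is bounded by Theorem 6, applied to Truncmul with threshold $\sigma$.

- For $r>1$, take $\tau=\sigma$. By (7), $S\lesssim\tau X\ln X$. Thus $\mathbb E\|E\|_F^2\lesssim nX^{1-2r}\ln X$, with $O(nX\ln X)$ products. Choose $X=C(\varepsilon^{-2}\ln(1/\varepsilon))^{1/(2r-1)}$.
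- For $r<1$, take $\tau=X^{1-2r}$. Then $S\lesssim X^{2-2r}$. Thus $\mathbb E\|E\|_F^2\lesssim nX^{3-4r}$, with $O(nX)$ products. Choose $X=C\varepsilon^{-2/(4r-3)}$.

For a large constant $C$, both choices give accuracy $\varepsilon$ with $O(nW_*)$ products.

**Time.** We use the skipping technique from random graph generation [13]. For each $k$, divide the non-zero elements of column $k$ of $\tilde A$, and those of row $k$ of $\tilde B$, into $O(\ln X)$ groups. Do this so that the moduli within a group differ by at most a factor of two.

For a pair of groups, all selection probabilities lie in $[q_*/4,q_*]$, where $q_*$ is the largest of them. Generate independent candidates with probability $q_*$ by geometrically distributed jumps through the array of pairs. Accept each candidate with probability $q/q_*$. This gives the required distribution, and the expected number of candidates is at most four times the expected number selected.

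The remaining work is $O(X+\ln^2X)=O(W_*)$ for each $k$. Two bucket sorts then merge the contributions to equal positions in linear time.

**Lower bounds.** Suppose that $AB$ has $H$ elements of modulus at least $\eta$. If the output has at most $H/2$ non-zero elements in expectation, then
$$\mathbb E\|E\|_F^2\ge H\eta^2/2.\tag{8}$$
We apply (8) to three inputs. The matrix $G$ is the one from the proof of Theorem 7, and $M$ is a power of two.

- For $r<1$, take $A=B=G$. Then $H=nM$ and $\eta\asymp M^{1-2r}$. The right-hand side of (8) exceeds $\varepsilon^2n$ for some $M\asymp\varepsilon^{-2/(4r-3)}$.
- For $r>1$, take $A=G$ and $B=f(1)I$. Then $H=nM$ and $\eta\asymp M^{-r}$, and we may take $M\asymp\varepsilon^{-2/(2r-1)}$.

Both inputs lie in $\mathcal D_n(\varphi)$ by Lemma 3.

- For $r>1$ and the class $\mathcal P_n(f,f)$, let $F$ be the $M\times M$ circulant with first row $f(1),\dots,f(M)$. Let $A$ and $B$ be block diagonal, with blocks $F\otimes I_M$ and $I_M\otimes F$ respectively. Both have profile $f$. Each row of $AB$ contains all the numbers $f(k)f(l)$ with $k,l\le M$. At least $\frac12M\ln M$ of these pairs satisfy $kl\le M$, so we may take $H\asymp nM\ln M$ and $\eta\asymp M^{-r}$. The right-hand side of (8) exceeds $\varepsilon^2n$ for some $M\asymp(\varepsilon^{-2}\ln(1/\varepsilon))^{1/(2r-1)}$, and then $H\asymp nW_*$.

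In each case $n$ can be any multiple of $M^2$, and accuracy $\varepsilon$ forces more than $H/2$ non-zero elements in expectation. ∎
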